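# Optimal Repairs of EL Ontologies: Representation and Reasoning in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A repair of a faulty ontology should lose as few consequences as possible. Neither removing axioms nor weakening them step by step guarantees this, and even in $\mathcal{EL}$ an optimal finite repair may not exist. We show that the obstacle disappears if the repair need not be written out as a finite $\mathcal{EL}$ ontology. Given an $\mathcal{EL}$ ontology whose TBox and ABox may both change, and finitely many non-tautological unwanted consequences, we compute in polynomial time a representation of an inclusion-maximal subtheory that avoids them. Entailment from this subtheory is decidable in polynomial time, and it can be made to contain any given finite repair. The result extends to inconsistent $\mathcal{EL}_\bot$ ontologies, relative to their non-explosive consequences. A second construction describes optimal repairs of TBoxes by polynomial-size models. It admits role inclusions, and also nominals when the universal role is available. For $\mathcal{EL}$ TBoxes, its result is captured by a polynomial-size $\mathcal{ALC}$ TBox with fresh names, whereas a finite $\mathcal{EL}$ TBox with fresh names does not always suffice.

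## Introduction

An ontology that is inconsistent, or that entails something false, has to give up some of its consequences. The usual remedy is to delete axioms, which also discards consequences that had no part in the error. Troquard et al. (2018) proposed weakening axioms instead. Their aim was to retain as much knowledge as possible at no higher computational cost than ordinary reasoning. They proved the cost bound for a single refinement step, and supported the claim about retention by experiments.

Baader et al. (2018) made the aim precise: a repair is *optimal* if no other repair retains strictly more consequences. They also showed that an $\mathcal{EL}$ ontology can fail to have an optimal finite repair. Later work obtains optimality by restricting the problem. Either the TBox may not change (Baader et al. 2021; Baader, Koopmann, and Kriegel 2023), or the premises of its inclusions are fixed in advance (Kriegel 2022).

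If infinite sets of axioms are admitted, existence is easy: go through all consequences in order of length, and keep each one that does no harm. But the answer to a single query then depends on exponentially many earlier decisions. The real question is whether some optimal repair is as easy to query as the original ontology.

Our main result is that in $\mathcal{EL}$ this is always so. A polynomial-size representation of an optimal repair can be computed in polynomial time, and entailment from the repair can be decided in polynomial time. Optimality holds among all repairs, finite or infinite. The TBox may be cyclic, both TBox and ABox may change, and any finite set of consequences that entails nothing unwanted may be protected. The original ontology is consulted only through entailment queries.

We first define the repair operator and state its basic properties. We then prove that it is optimal and tractable. Next we apply it to inconsistent ontologies, and give a second construction for richer TBox languages and for the weakening of individual axioms. A formal comparison with other repairs and a discussion of related work follow. The remaining proofs are in the appendix.

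## Preliminaries

We work with finite sets $N_C$, $N_R$ and $N_I$ of concept, role and individual names, which are part of the input. The $\mathcal{EL}$ *concepts* are given by
$$C ::= \top \mid A \mid C\sqcap C \mid \exists r.C \qquad (A\in N_C,\ r\in N_R).$$
An *axiom* is a concept inclusion (GCI) $C\sqsubseteq D$, a concept assertion $C(a)$, or a role assertion $r(a,b)$. An *ontology* is a finite set of axioms. The semantics is the standard one. Entailment is compact, and entailment from an ontology is decidable in polynomial time (Baader, Brandt, and Lutz 2005). It is PTime-hard, since it includes propositional Horn entailment.

We write $\mathsf{Cn}(W)$ for the set of axioms entailed by $W$, and call $W$ a *theory* if $W=\mathsf{Cn}(W)$. To treat GCIs and assertions together, we write $x{:}D$ for $x\sqsubseteq D$ if $x$ is a concept, and for $D(x)$ if $x$ is an individual name.

**Definition 1.** A *repair problem* $(K,S,N)$ consists of a theory $K$, a finite set $S\subseteq K$ of *protected* axioms, and a finite set $N$ of *unwanted* axioms. A set of axioms is *safe* if it entails no member of $N$, and we require $S$ to be safe. A *repair* is a safe set $W$ with $S\subseteq W\subseteq K$. It is *optimal* if no repair strictly contains it.

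Typically $K=\mathsf{Cn}(O)$ for an ontology $O$. An optimal repair is a theory, since $\mathsf{Cn}(W)$ is a repair whenever $W$ is. The optimal repairs of Baader et al. (2018) correspond exactly to the finitely axiomatisable ones, because a repair that can be strengthened can be strengthened by a single axiom.

For a set $\mathcal C$ of concepts, the axioms *over* $\mathcal C$ are the role assertions and the axioms $x{:}D$ with $x\in\mathcal C\cup N_I$ and $D\in\mathcal C$. We write $W|_{\mathcal C}$ for the set of axioms of $W$ that are over $\mathcal C$.

**Definition 2.** Let $\mathsf{Sub}$ be a finite set of concepts, closed under subconcepts, that contains $\top$, all concept names, and all concepts occurring in $S\cup N$. The members of $\mathsf{Sub}\cup N_I$ are called *anchors*, and the axioms over $\mathsf{Sub}$ are called *basic*. A *reference ontology* is a maximal safe set $R$ with $S\subseteq R\subseteq K|_{\mathsf{Sub}}$.

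A reference ontology settles the basic axioms for every repair that extends it.

**Lemma 3.** *If $W$ is a repair and $R\subseteq W$, then every basic axiom entailed by $W$ belongs to $R$. In particular, this holds for $W=R$.*

*Proof.* Such an axiom $\beta$ lies in $K$, and $R\cup\{\beta\}\subseteq\mathsf{Cn}(W)$ is safe. By maximality, $\beta\in R$. ∎

Infinitely many other axioms remain to be decided. To this end we assign to each concept $C$ a set $\mathsf{Down}(C)$ of anchors that will lie below it in the repair, and a set $\mathsf{Up}(C)\subseteq\mathsf{Sub}$ of concepts that will lie above it.

**Definition 4.** Let $R$ be a reference ontology, and let $p$ range over anchors. By recursion on concepts, define

$$
\begin{aligned}
\mathsf{Down}(\top)&=\mathsf{Sub}\cup N_I,\\
\mathsf{Down}(A)&=\{p\mid p{:}A\in R\},\\
\mathsf{Down}(C\sqcap D)&=\mathsf{Down}(C)\cap\mathsf{Down}(D),\\
\mathsf{Down}(\exists r.C)&=\{p\mid p{:}\exists r.C\in K,\text{ and } p{:}\exists r.F\in R\\
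&\qquad\quad\text{for every }\exists r.F\in\mathsf{Sub}\text{ with }F\in\mathsf{Up}(C)\},\\
\mathsf{Up}(C)&=\{F\in\mathsf{Sub}\mid C\sqsubseteq F\in K,\text{ and }p{:}F\in R\text{ for every }p\in\mathsf{Down}(C)\}.
\end{aligned}
$$

The set $M=M(K,R)$ consists of

- the GCIs $C\sqsubseteq D\in K$ with $\mathsf{Down}(C)\subseteq\mathsf{Down}(D)$,
- the concept assertions $C(a)$ with $a\in\mathsf{Down}(C)$, and
- the role assertions of $R$.

The recursion is well founded: $\mathsf{Down}(\exists r.C)$ uses $\mathsf{Up}(C)$, which uses $\mathsf{Down}(C)$. Informally, an anchor keeps a property $\exists r.C$ unless the decisions already made about $C$ would turn it into a basic property that $R$ has rejected. A GCI is kept unless some anchor is a counterexample to it.

**Example 5.** Let $S=\{\exists r.(B_1\sqcap B_2)\sqsubseteq B\}$, $O=S\cup\{A\sqsubseteq\exists r.(B_1\sqcap B_2)\}$ and $N=\{A\sqsubseteq B\}$. Take $K=\mathsf{Cn}(O)$ and the least possible $\mathsf{Sub}$. Removal loses everything that $O$ says about $A$. In contrast, $B_1\sqcap B_2$ belongs to neither $\mathsf{Up}(B_1)$ nor $\mathsf{Up}(B_2)$, so $M$ contains $A\sqsubseteq\exists r.B_1\sqcap\exists r.B_2$.

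**Example 6.** Let $S=\{A\sqsubseteq\exists r.A,\ \exists r.A\sqsubseteq A\}$, $O=S\cup\{A(a)\}$ and $N=\{A(a)\}$. Baader et al. (2018, Proposition 3) show that there is no optimal finite repair. With $K$ and $\mathsf{Sub}$ chosen as before, $A\notin\mathsf{Up}((\exists r.)^k\top)$ for all $k$. Hence $M$ contains all the assertions $((\exists r.)^k\top)(a)$.

**Lemma 7.** *For all anchors $p$, concepts $C$, and $F\in\mathsf{Sub}$:*

1. **soundness:** *if $p\in\mathsf{Down}(C)$, then $p{:}C\in K$;*
2. **agreement:** *$p\in\mathsf{Down}(F)$ iff $p{:}F\in R$;*
3. **inheritance:** *if $p{:}F\in R$ and $F\in\mathsf{Down}(C)$, then $p\in\mathsf{Down}(C)$;*
4. **representation:** *$p\in\mathsf{Down}(C)$ iff $p{:}C\in M$, and $F\in\mathsf{Up}(C)$ iff $C\sqsubseteq F\in M$;*
5. **closure:** *$M$ is a theory, $M\subseteq K$, and $M|_{\mathsf{Sub}}=R$.*

*Proof.* The five items are proved in order in the appendix. ∎

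## Complexity

We show that $M$ is optimal (Theorem 9) and that membership in it is tractable (Theorem 10). Together with Algorithm 1, which computes $R$, these facts give the main result. Running times are measured in the sizes of the vocabulary, $S$, $N$, $\mathsf{Sub}$, the query, and $O$ where it is given. The least possible $\mathsf{Sub}$ has polynomial size.

**Theorem 8.** *Let $(K,S,N)$ be a repair problem in $\mathcal{EL}$. With an oracle for membership in $K$:*

1. *a reference ontology $R$ can be computed in polynomial time;*
2. *$M(K,R)$ is an optimal repair;*
3. *entailment from $M(K,R)$ can be decided in polynomial time.*

*If $K=\mathsf{Cn}(O)$ for a given $\mathcal{EL}$ ontology $O$, no oracle is needed.*

For $K=\mathsf{Cn}(O)$ and $N=\emptyset$, the repair is $\mathsf{Cn}(O)$ itself. Repairing an ontology and then answering a query is therefore PTime-complete, just like reasoning without repair.

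We prove optimality in a stronger form, which holds in every fragment closed under subconcepts.

**Theorem 9.** *Let $\mathcal C\supseteq\mathsf{Sub}$ be a set of concepts closed under subconcepts. Then $M|_{\mathcal C}$ is maximal among the repairs that consist of axioms over $\mathcal C$.*

*Proof.* The members of $N$ are basic and do not belong to $R$. By Lemma 7.5, $M$ is therefore safe, and $M|_{\mathcal C}$ is a repair containing $R$.

Let $W$ be a repair with $M|_{\mathcal C}\subseteq W\subseteq K|_{\mathcal C}$. We claim that for every anchor $p$ and every $D\in\mathcal C$,
$$W\models p{:}D\quad\text{implies}\quad p\in\mathsf{Down}(D).\tag{1}$$
We use induction on $D$. The cases of $\top$ and conjunction are immediate, and the case of a concept name follows from Lemma 3.

Let $D=\exists r.C$ and $W\models p{:}D$. Then $p{:}D\in K$. Consider any $\exists r.F\in\mathsf{Sub}$ with $F\in\mathsf{Up}(C)$. By Lemma 7.4, $C\sqsubseteq F\in M$. This axiom is over $\mathcal C$, so it belongs to $W$. Hence $W$ entails the basic axiom $p{:}\exists r.F$, which belongs to $R$ by Lemma 3. Thus $p\in\mathsf{Down}(D)$, proving (1).

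Now let $C\sqsubseteq D\in W$ and $p\in\mathsf{Down}(C)$. By Lemma 7.4, $p{:}C\in M|_{\mathcal C}\subseteq W$. So $W\models p{:}D$, and $p\in\mathsf{Down}(D)$ by (1). It follows that $C\sqsubseteq D\in M$. The concept assertions of $W$ belong to $M$ by (1), and its role assertions do so by Lemma 3. Hence $W=M|_{\mathcal C}$. ∎

For finite $\mathcal C$, the restriction $M|_{\mathcal C}$ is an ordinary $\mathcal{EL}$ ontology, of size polynomial in that of $\mathcal C$ and the vocabulary. This also gives a short explanation for every lost consequence. If $\beta\in K\setminus M$, let $\mathcal C$ consist of $\mathsf{Sub}$ and the subconcepts of $\beta$. Then $M|_{\mathcal C}\cup\{\beta\}$ already entails an unwanted axiom.

**Theorem 10.** *Suppose there are $n$ anchors, and let $\beta$ be an axiom of size $m$. Given $R$, one can decide whether $\beta\in M$ with $O(nm)$ queries to $K$ and $O(n^2m)$ table look-ups. All queries are axioms over the union of $\mathsf{Sub}$ and the subconcepts of $\beta$.*

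*Proof.* Process the subconcepts $C$ of $\beta$ in order of size, computing and storing first $\mathsf{Down}(C)$ and then $\mathsf{Up}(C)$. By Definition 4, each of these sets needs at most $n$ queries of the stated form and $O(n^2)$ look-ups. The definition of $M$ then needs at most one more query. ∎

---

**Algorithm 1** ReferenceOntology$(K,S,N,\mathsf{Sub})$

1. $R\leftarrow S$
2. **for** each basic axiom $\beta$, in any order, **do**
3. &emsp;**if** $\beta\in K$ and $R\cup\{\beta\}$ is safe **then** $R\leftarrow R\cup\{\beta\}$
4. **return** $R$

---

*Proof of Theorem 8.* There are at most $n^2+|N_R||N_I|^2$ basic axioms. For each, Algorithm 1 makes one query to $K$ and at most $|N|$ entailment tests on an ontology of polynomial size. Supersets of unsafe sets are unsafe, so one pass yields a reference ontology.

Item 2 is Theorem 9 with $\mathcal C$ the set of all concepts. Item 3 follows from Theorem 10, since $M$ is a theory. If $K=\mathsf{Cn}(O)$, each oracle query is an $\mathcal{EL}$ entailment test. ∎

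Because $K$ need not be finitely axiomatisable, a repaired theory can be repaired again when a new error is found.

**Corollary 11.** *Let $K_0=\mathsf{Cn}(O)$ for an $\mathcal{EL}$ ontology $O$. For $1\le i\le k$, let $K_i$ be the repair that Theorem 8 gives for a repair problem $(K_{i-1},S_i,N_i)$. Then entailment from $K_k$ is decidable in time polynomial in the total input size, even when $k$ is not fixed.*

*Proof.* Let $\mathcal C$ consist of the subconcepts of the query and the members of all $k$ sets $\mathsf{Sub}$. By Algorithm 1 and Theorem 10, the table $K_i|_{\mathcal C}$ can be computed in polynomial time from $K_{i-1}|_{\mathcal C}$. All these tables have the same polynomial size bound. ∎

## Repairing Ontologies

The logic $\mathcal{EL}_\bot$ adds the empty concept $\bot$, so its ontologies can be inconsistent. An inconsistent ontology entails every axiom, and we must say which of these count as its knowledge. We take those that can be derived without using that a contradiction implies everything.

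Formally, up to and including Corollary 13, the operator $\mathsf{Cn}$ and the word "safe" treat $\bot$ as one more concept name. The words "consistent" and "classically" refer to the usual semantics. Put
$$\Pi=\{\exists r.\bot\sqsubseteq\bot\mid r\in N_R\},\qquad N_\bot=\{\top\sqsubseteq\bot\}\cup\{\bot(a)\mid a\in N_I\}.$$
The *non-explosive consequences* of $O$ are the members of $K_\bot(O)=\mathsf{Cn}(O\cup\Pi)$.

**Lemma 12.** *A set $W$ of $\mathcal{EL}_\bot$ axioms is consistent iff $W\cup\Pi$ is safe for $N_\bot$. In that case, $W$ classically entails an assertion iff it belongs to $\mathsf{Cn}(W\cup\Pi)$. It classically entails $C\sqsubseteq D$ iff $\mathsf{Cn}(W\cup\Pi)$ contains $C\sqsubseteq D$ or $C\sqsubseteq\bot$.*

The proof is in the appendix.

**Corollary 13.** *Let $O$ be an $\mathcal{EL}_\bot$ ontology and $S$ a finite consistent subset of $K_\bot(O)$. One can compute in polynomial time a representation of a maximal consistent subset of $K_\bot(O)$ that contains $S$. Classical entailment from this subset is decidable in polynomial time.*

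*Proof.* Apply Theorem 8 to $(K_\bot(O),\,S\cup\Pi,\,N_\bot)$. By Lemma 12, safety and consistency coincide for sets containing $\Pi$, and a classical entailment test needs at most two membership tests. ∎

Three questions remain. Can the language be richer? Can we restrict attention to weakenings of individual axioms, as Troquard et al. do? Can a whole optimal repair be written as a small ordinary ontology? A second construction answers all three for TBoxes.

For the rest of this section the semantics is classical. Let $\mathcal L$ be the language of GCIs over $\mathcal{EL}$, extended by any selection of the following three features:

- the concept $\bot$;
- role inclusions $r_1\circ\dots\circ r_k\sqsubseteq s$ between role names, where $k\geq1$;
- nominals $\{a\}$ *together with* concepts $\exists u.C$, where $u$ is the universal role.

Entailment in $\mathcal L$ is decidable in polynomial time (Baader, Brandt, and Lutz 2005; Krötzsch 2011). An $\mathcal L$-*TBox* is a finite set of $\mathcal L$-axioms, and Definition 1 carries over. With the third feature, assertions can be written as the GCIs $\{a\}\sqsubseteq C$ and $\{a\}\sqsubseteq\exists r.\{b\}$.

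For a set $G$ of GCIs, let
$$\mathsf{Spec}(G)=\{Z\sqcap C\sqsubseteq D\mid C\sqsubseteq D\in G,\ Z\text{ an }\mathcal L\text{-concept}\}.$$
These are the weakenings obtained by adding a condition on the left. For a set $\mathfrak J$ of interpretations, $\mathsf{Th}(\mathfrak J)$ is the set of $\mathcal L$-axioms true in all of them.

**Theorem 14.** *Let $S$ be an $\mathcal L$-TBox, and let $N$ and $G$ be finite sets of $\mathcal L$-GCIs. Assume that $S$ is safe for $N$, and that either*

*(a) $G=N$, or*

*(b) $N=\{\top\sqsubseteq\bot\}$ and $S\cup G$ is inconsistent.*

*Then one can compute in polynomial time a set $\mathfrak J$ of at most $|G|$ finite models of $S$ with the following property. For every set $P\supseteq S\cup\mathsf{Spec}(G)$ of $\mathcal L$-axioms, $P\cap\mathsf{Th}(\mathfrak J)$ is a maximal safe subset of $P$.*

The proof is in the appendix. Note that $\mathfrak J$ does not depend on $P$, and that $P$ need not be a theory. Membership in $\mathsf{Th}(\mathfrak J)$ is decided in polynomial time by model checking.

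For $\mathcal L$-TBoxes $O$ and $O^{\mathrm{ref}}$, let $\mathsf{Weak}(O)$ consist of the role inclusions of $O$ and all $\mathcal L$-GCIs $C'\sqsubseteq D'$ such that, for some $C\sqsubseteq D\in O$,
$$O^{\mathrm{ref}}\models C'\sqsubseteq C\quad\text{and}\quad O^{\mathrm{ref}}\models D\sqsubseteq D'.$$
This set contains every $\mathcal L$-axiom obtained from $O$ by iterating the weakening operator of Troquard et al. relative to $O^{\mathrm{ref}}$, and is in general larger.

**Corollary 15.** *Let $\mathcal L$ include $\bot$, and let $O$ be an inconsistent $\mathcal L$-TBox. Let $S\subseteq\mathsf{Weak}(O)$ be a finite consistent set containing the role inclusions of $O$. One can compute in polynomial time a representation of a maximal consistent subset of $\mathsf{Weak}(O)$ that contains $S$. Membership in this subset is decidable in polynomial time.*

*Proof.* Use case (b) of Theorem 14, with $G$ the set of GCIs of $O$ and $P=\mathsf{Weak}(O)$. Membership in $P$ takes at most $2|O|$ entailment tests. ∎

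This subset need not be a theory, so the corollary concerns membership and not entailment. In case (a), with $P=\mathsf{Cn}(O)$, we do obtain a theory, and it can be written down.

**Corollary 16.** *Let $(\mathsf{Cn}(O),S,N)$ be a repair problem in $\mathcal L$, where $O$ is a TBox and $N\subseteq\mathsf{Cn}(O)$ consists of GCIs. Let $\mathfrak J$ be given by Theorem 14(a).*

1. *$\mathsf{Cn}(O)\cap\mathsf{Th}(\mathfrak J)$ is an optimal repair, and entailment from it is decidable in polynomial time.*
2. *If $S$ contains the role inclusions of $O$, one can compute in polynomial time a TBox $O'$ that entails an $\mathcal L$-GCI over the original vocabulary iff it belongs to this repair. The TBox $O'$ uses fresh concept names and is formulated in $\mathcal{ALC}$ plus the features of $\mathcal L$.*

*Proof.* Item 1 follows from Theorem 14, since $\mathsf{Spec}(N)\subseteq\mathsf{Cn}(O)$ and an intersection of theories is a theory.

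For item 2, make the domains of the members of $\mathfrak J$ disjoint. Take a fresh name $\mathit{Ok}$, and a fresh name $X_e$ for each element $e$ of these domains. Let $r$ range over the role names and, if present, $u$. Let $A$ range over the concept names and, if present, the nominals. The TBox $O'$ consists of the role inclusions of $O$ and the following GCIs:

- $\mathit{Ok}\sqcap C\sqsubseteq D$ for each $C\sqsubseteq D\in O$;
- $\mathit{Ok}\sqsubseteq\forall r.\mathit{Ok}$ and $\top\sqsubseteq\mathit{Ok}\sqcup\bigsqcup_e X_e$;
- $X_e\sqsubseteq A$ if $e$ satisfies $A$, and $X_e\sqsubseteq\neg A$ otherwise;
- $X_e\sqsubseteq\exists r.X_{e'}$ for each $r$-successor $e'$ of $e$, and $X_e\sqsubseteq\forall r.\bigsqcup_{e'}X_{e'}$, with the union taken over these successors.

Every model of $O$ expands to a model of $O'$, by making $\mathit{Ok}$ the whole domain and all $X_e$ empty. So does every $J\in\mathfrak J$, by setting $X_e=\{e\}$ for $e$ in $J$ and leaving the other fresh names empty. Hence every $\mathcal L$-GCI over the original vocabulary that $O'$ entails belongs to the repair.

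Conversely, consider a model of $O'$. By induction on concepts, each instance of $X_e$ satisfies the same $\mathcal L$-concepts over the original vocabulary as $e$. The extension of $\mathit{Ok}$ is closed under successors, including $u$-successors when $u$ is present. If it is non-empty, restricting to it therefore preserves concept membership and gives a model of $O$. Every element is an instance of $\mathit{Ok}$ or of some $X_e$, so no element violates a GCI of the repair. ∎

In $O'$, each original GCI is weakened once, by the condition $\mathit{Ok}$, and the other axioms describe the exceptions. The next proposition, proved in the appendix, shows why the two constructions have the output formats they do.

**Proposition 17.**

1. *There is a repair problem for an $\mathcal{EL}$ TBox such that no optimal repair is the set of consequences, over the original vocabulary, of a finite $\mathcal{EL}$ TBox. This holds even if fresh names are allowed.*
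2. *There are $\mathcal{EL}$ repair problems with assertions, written with $O(n)$ symbols, such that every $\mathcal{ALC}$ ontology whose $\mathcal{EL}$ consequences over the original vocabulary form an optimal repair has size at least $2^n$. This too holds if fresh names are allowed.*

## Evaluation

Troquard et al. compare repairs by their inferred class hierarchies. Let $\mathsf{Inf}(W)$ be the set of subsumptions between concept names that $W$ entails. Their measure $\mathsf{IIC}(W_1,W_2)$ is the fraction of the symmetric difference of $\mathsf{Inf}(W_1)$ and $\mathsf{Inf}(W_2)$ that lies in $\mathsf{Inf}(W_1)$. It is $0.5$ if the two sets are equal. They also suggest judging a repair by the competency questions that it still entails.

For our first construction, both comparisons can be made by proof. A *run with priorities* $\beta_1,\dots,\beta_k$ is a run of Algorithm 1 in which $\mathsf{Sub}$ contains the concepts of these axioms, and they are examined first, in this order. Its *result* is $M(K,R)$.

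**Theorem 18.** *For every repair problem in $\mathcal{EL}$:*

1. **priority:** *the result of a run with priorities $\beta_1,\dots,\beta_k$ is lexicographically best among all repairs with respect to entailing $\beta_1,\dots,\beta_k$;*
2. **dominance:** *if the priorities are the axioms of a finite repair $W$, the result $M$ contains $W$, so either $\mathsf{Inf}(M)=\mathsf{Inf}(W)$ or $\mathsf{IIC}(M,W)=1$;*
3. **completeness:** *for every optimal repair $M^*$ and every finite set $Q$ of axioms, the result of some run agrees with $M^*$ on $Q$; if $M^*$ is finitely axiomatisable, it is itself the result of a run.*

*Proof.* (1) Since $M|_{\mathsf{Sub}}=R$, the result entails $\beta_i$ iff the algorithm accepts it. Suppose a repair $W$ agrees with $M$ on the entailment of $\beta_1,\dots,\beta_{i-1}$ and entails $\beta_i$. The set tested at step $i$ is contained in $\mathsf{Cn}(W)$, so it is safe, and $\beta_i$ is accepted.

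(2) Apply (1) to the repair $W$.

(3) For each $\beta\in(Q\cap K)\setminus M^*$, the set $M^*\cup\{\beta\}$ is unsafe. By compactness, so is $W_\beta\cup\{\beta\}$ for some finite $W_\beta\subseteq M^*$. Apply (2) to the union of $S$, $Q\cap M^*$ and all the sets $W_\beta$. The result contains $Q\cap M^*$ and no other member of $Q$. If $M^*=\mathsf{Cn}(W)$ for a finite $W$, apply (2) to $S\cup W$. The result contains $M^*$, and equals it by optimality. ∎

Dominance applies in particular to a consistent $\mathcal{EL}_\bot$ ontology $W$ obtained from an inconsistent $\mathcal{EL}_\bot$ ontology $O$ by removal or weakening. By Lemma 12, $W\cup\Pi$ is a repair for $(K_\bot(O\cup W),\Pi,N_\bot)$. We include $W$ in the source theory because a weakening step may have relied on the emptiness of $\bot$.

Inclusion-maximality cannot be replaced by maximising the cardinality of $\mathsf{Inf}$ unless PTime equals NP. Given a graph, let $O$ contain $A\sqsubseteq B_v$ for each vertex $v$, and let $N$ contain $A\sqsubseteq B_v\sqcap B_w$ for each edge $vw$. With $S=\emptyset$, the hierarchies of the repairs correspond exactly to the independent sets.

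## Related Work

The ideas of steering a repair by a reference ontology, of using subconcepts as landmarks, and of treating the reasoner as an oracle are taken from Troquard et al. (2018). The notion of optimal repair used here is that of Baader et al. (2018), without the finiteness requirement.

The closest work to our first construction concerns optimal ABox repair under a static TBox (Baader et al. 2021; Baader and Kriegel 2022). There, a repair is determined by a *seed* that records which subconcepts each individual has to lose. Baader, Koopmann, and Kriegel (2023) use seeds as concise representations of repairs that may be very large or may not exist in finite form. Our reference ontology plays the role of a seed, and when the TBox is static our clause for $\mathsf{Down}(\exists r.C)$ is essentially their idea. The new ingredient is the mutual recursion with $\mathsf{Up}$, which repairs all GCIs together with the assertions. Separating positive knowledge from the constraints that cause inconsistency is likewise a standard device.

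For TBoxes, Kriegel (2022) computes repairs that are optimal among those with prescribed premises. Hieke, Kriegel, and Nuradiansyah (2021) repair a TBox by intersecting its theory with that of a countermodel, and Corollary 16 uses their form of repair. What Theorem 14 adds is a polynomial-time choice of countermodels that makes the intersection optimal among all repairs. Its proof builds on the usual canonical models for the $\mathcal{EL}$ family. As in Kazakov, Krötzsch, and Simančík (2012), nominals are handled by assuming that a given concept is non-empty.

In belief change, optimal repairs are known as remainders, and choosing one is maxichoice contraction (Alchourrón, Gärdenfors, and Makinson 1985). Zheleznyakov et al. (2019) give polynomial-time algorithms for DL-Lite, where the deductive closure is finite. Klumpp and Ribeiro (2025) study contraction in Boolean logics with infinitely many inequivalent formulas. They show that many contraction functions are uncomputable, and construct computable ones for LTL. We know of no earlier polynomial-time result for $\mathcal{EL}$ theories in which arbitrary GCIs may be given up.

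## Conclusions

In $\mathcal{EL}$, retaining an inclusion-maximal set of consequences is no harder than reasoning, provided the repair is represented implicitly. For TBoxes, some optimal repair is also captured by a small ontology in a more expressive logic.

An optimal repair keeps everything that it can keep safely. In Example 5 this includes $A\sqcap B_1\sqsubseteq B$, which a modeller may not want either. Such axioms can be added to $N$, or removed in a later round by Corollary 11.

Two directions remain. The first is experimental, since we have not measured the constructions on real ontologies. The second is theoretical. Our results do not cover inverse roles or nominals without the universal role, and they do not determine the complexity of deciding whether an axiom belongs to every optimal repair.

## Appendix

We begin with a standard term-model characterisation of $\mathcal{EL}$ theories.

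**Lemma 19.** *A set $T$ of $\mathcal{EL}$ axioms is a theory iff the following hold, where $x$ ranges over concepts and individual names:*

- (T1) *$x{:}\top\in T$ and $C\sqsubseteq C\in T$;*
- (T2) *$x{:}(C\sqcap D)\in T$ iff $x{:}C\in T$ and $x{:}D\in T$;*
- (T3) *if $x{:}C\in T$ and $C\sqsubseteq D\in T$, then $x{:}D\in T$;*
- (T4) *if $C\sqsubseteq D\in T$, then $\exists r.C\sqsubseteq\exists r.D\in T$;*
- (T5) *if $r(a,b)\in T$ and $b{:}C\in T$, then $a{:}\exists r.C\in T$.*

*In that case there is an interpretation $I_T$ that satisfies exactly the axioms of $T$. Its domain consists of all concepts and individual names, each name denotes itself, and $x\in D^{I_T}$ iff $x{:}D\in T$.*

*Proof.* Every theory satisfies the conditions. Conversely, assume them, and put
$$A^{I_T}=\{x\mid x{:}A\in T\},\qquad r^{I_T}=\{(x,C)\mid x{:}\exists r.C\in T\}\cup\{(a,b)\mid r(a,b)\in T\}.$$
We show by induction on $D$ that $x\in D^{I_T}$ iff $x{:}D\in T$. Only $D=\exists r.C$ needs an argument. If $x{:}\exists r.C\in T$, then $C$ is an $r$-successor of $x$, and $C\in C^{I_T}$ by (T1) and induction. Conversely, let $y\in C^{I_T}$ be an $r$-successor of $x$, so that $y{:}C\in T$. Then $x{:}\exists r.C\in T$, by (T4) and (T3) if $y$ is a concept, and by (T5) otherwise.

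Thus $I_T$ satisfies exactly the assertions of $T$. It satisfies the GCIs of $T$ by (T3), and any other GCI $C\sqsubseteq D$ fails at the element $C$. As the set of axioms true in an interpretation, $T$ is a theory. ∎

### Proof of Lemma 7

*Soundness.* This follows by induction on $C$, since $K$ is a theory containing $R$.

*Agreement.* We use induction on $F$. The case of a concept name holds by definition. The cases of $\top$ and conjunction follow from Lemma 3. Let $F=\exists r.G$. By the induction hypothesis and $G\sqsubseteq G\in R$, we have $G\in\mathsf{Down}(G)$ and $G\in\mathsf{Up}(G)$.

If $p\in\mathsf{Down}(\exists r.G)$, then $G\in\mathsf{Up}(G)$ gives $p{:}\exists r.G\in R$. Conversely, let $p{:}\exists r.G\in R$, so that this axiom is in $K$. Consider any $\exists r.H\in\mathsf{Sub}$ with $H\in\mathsf{Up}(G)$. Since $G\in\mathsf{Down}(G)$, we have $G\sqsubseteq H\in R$. Lemma 3 gives $p{:}\exists r.H\in R$. Hence $p\in\mathsf{Down}(\exists r.G)$.

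*Inheritance.* We use induction on $C$. The cases of $\top$ and conjunction are immediate, and that of a concept name follows from Lemma 3. Let $C=\exists r.D$. From $p{:}F\in K$ and $F\sqsubseteq C\in K$ we get $p{:}C\in K$. For each $\exists r.H\in\mathsf{Sub}$ with $H\in\mathsf{Up}(D)$, we have $F\sqsubseteq\exists r.H\in R$, and so $p{:}\exists r.H\in R$ by Lemma 3.

*Representation.* For individual names, the first equivalence is the definition of $M$. Let $p=F\in\mathsf{Sub}$. If $F\in\mathsf{Down}(C)$, then $F\sqsubseteq C\in K$ by soundness, and $\mathsf{Down}(F)\subseteq\mathsf{Down}(C)$ by agreement and inheritance. So $F\sqsubseteq C\in M$. Conversely, if $F\sqsubseteq C\in M$, then $F\in\mathsf{Down}(F)\subseteq\mathsf{Down}(C)$.

By agreement, the condition defining $F\in\mathsf{Up}(C)$ says exactly that $C\sqsubseteq F\in K$ and $\mathsf{Down}(C)\subseteq\mathsf{Down}(F)$. This is the second equivalence.

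*Closure.* Soundness gives $M\subseteq K$. Agreement and representation give $M|_{\mathsf{Sub}}=R$. It remains to check the conditions of Lemma 19. Conditions (T1)–(T3) follow from the definition of $M$, the clauses for $\top$ and conjunction, and the fact that $K$ is a theory.

For (T4), let $C\sqsubseteq D\in M$. Then $\exists r.C\sqsubseteq\exists r.D\in K$. By (T3) and representation, $\mathsf{Up}(D)\subseteq\mathsf{Up}(C)$. By Definition 4, these two facts give $\mathsf{Down}(\exists r.C)\subseteq\mathsf{Down}(\exists r.D)$.

For (T5), let $r(a,b)\in R$ and $b\in\mathsf{Down}(C)$. By soundness, $b{:}C\in K$, so $a{:}\exists r.C\in K$. If $\exists r.F\in\mathsf{Sub}$ and $F\in\mathsf{Up}(C)$, then $b{:}F\in R$, and hence $a{:}\exists r.F\in R$ by Lemma 3. Thus $a\in\mathsf{Down}(\exists r.C)$. ∎

### Proof of Lemma 12

Let $T=\mathsf{Cn}(W\cup\Pi)$. Every classical model of $W$ is a model of $T$ in which $\bot$ is empty. So consistency implies safety, and the stated conditions imply classical entailment.

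Conversely, let $T$ be safe. Delete all instances of $\bot$ from the interpretation $I_T$ of Lemma 19. The element $\top$ and all individual names remain. Because $I_T$ satisfies $\Pi$, so do all successors of remaining elements. The remaining elements therefore satisfy the same concepts as before, and we obtain a classical model of $W$. It falsifies every assertion outside $T$. If $T$ contains neither $C\sqsubseteq D$ nor $C\sqsubseteq\bot$, then the element $C$ remains and violates $C\sqsubseteq D$. ∎

### Proof of Theorem 14

We first extend $S$ greedily and build canonical models of the extension. We then cut these models down to their most specific counterexamples. Finally, we show that no axiom false in the resulting models can be added safely.

**The extension of $S$.** Let $\mathsf{Sub}$ now consist of $\top$, the subconcepts of $S\cup G$, and all nominals of $\mathcal L$. For $F\in\mathsf{Sub}$ and a left-hand side $C$ of a GCI in $G$, put
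$$F_C=\begin{cases}F\sqcap\exists u.C&\text{if }\mathcal L\text{ has the universal role},\\ F&\text{otherwise.}\end{cases}$$
A *candidate* is a GCI $F_{C'}\sqcap C\sqsubseteq D$, where $C\sqsubseteq D\in G$, $F\in\mathsf{Sub}$, and $C'$ is a left-hand side in $G$. Starting from $S$, add each candidate in turn if this preserves safety, and call the result $R$. Adding any further candidate makes $R$ unsafe. We write $X\sqsubseteq_R Y$ for $R\models X\sqsubseteq Y$.

**Canonical models.** Let $C$ be a left-hand side in $G$ that is satisfiable with respect to $R$. With the universal role, let
$$\Delta_C=\{F_C\mid F\in\mathsf{Sub},\ C\sqsubseteq_R\exists u.F\}.$$
Without it, let $\Delta_C$ consist of all members of $\mathsf{Sub}$ that are satisfiable with respect to $R$. We identify members of $\Delta_C$ that are equivalent with respect to $R$. From here on, $r$ ranges over the role names and, if present, $u$. For $E\in\Delta_C$ the following hold:

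- (i) $E$ is satisfiable with respect to $R$.
- (ii) If $F\in\mathsf{Sub}$ and $E\sqsubseteq_R\exists r.F$, then $F_C\in\Delta_C$ and $E\sqsubseteq_R\exists r.F_C$.
- (iii) With the universal role, $E\sqsubseteq_R\exists u.E'$ for all $E'\in\Delta_C$. Moreover, $\{a\}_C$ is the unique member of $\Delta_C$ subsumed by $\{a\}$.

Without the universal role, (i) and (ii) are immediate. With it, all three follow from one observation about models of $R$. If $C$ is empty, then all members of $\Delta_C$ are empty. If $C$ is non-empty, then all of them are non-empty, and every $F_C$ coincides with $F$.

Define $I_C$ on the domain $\Delta_C$ by
$$A^{I_C}=\{E\mid E\sqsubseteq_R A\},\qquad r^{I_C}=\{(E,E')\mid E\sqsubseteq_R\exists r.E'\},$$
and, if nominals are present, $a^{I_C}=\{a\}_C$. By (iii), this interprets $u$ as the universal relation.

**Lemma 20.** *$I_C$ is a model of $R$. For all $E\in\Delta_C$ and all $\mathcal L$-concepts $X$, we have $E\in X^{I_C}$ iff $E\sqsubseteq_R X$.*

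*Proof.* The direction from left to right is a direct induction on $X$. For $X\in\mathsf{Sub}$, the converse also follows by induction, using (i) for $\bot$, (ii) for existential restrictions, and (iii) for nominals.

Every GCI of $R$ has its right-hand side in $\mathsf{Sub}$, so these two facts show that it holds in $I_C$. Suppose $r_1\circ\dots\circ r_k\sqsubseteq s\in R$, and that an $r_1\cdots r_k$-path leads from $E$ to $E'$. Then $E\sqsubseteq_R\exists r_1.\cdots\exists r_k.E'\sqsubseteq_R\exists s.E'$, so $(E,E')\in s^{I_C}$. Hence $I_C\models R$.

Finally, each $E=F_C$ satisfies the concept $E$ in $I_C$: it satisfies $F$, and the element $C_C$ satisfies $C$. Since $I_C\models R$, the converse direction follows for every $X$. ∎

**The models in $\mathfrak J$.** Let $\gamma=(C\sqsubseteq D)$ be a member of $G$ that $R$ does not entail. A *violator* of $\gamma$ is a member $E$ of any of the sets $\Delta_{C'}$ such that $E\sqsubseteq_R C$ and $E\not\sqsubseteq_R D$. Violators exist, since $C_C$ is one. Choose a violator $E_\gamma$ that is $\sqsubseteq_R$-minimal among all of them, say $E_\gamma\in\Delta_{C'}$.

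Call an $r$-edge $(E,E')$ of $I_{C'}$ *tight* if $E'$ is $\sqsubseteq_R$-minimal among the $r$-successors of $E$. Let $J_\gamma$ be the restriction of $I_{C'}$ to the elements reachable from $E_\gamma$ along tight edges, keeping all edges between these elements. If nominals are present, (iii) shows that each $\{a\}_{C'}$ is reached by a tight $u$-edge. Let $\mathfrak J$ be the set of all $J_\gamma$. The whole construction uses polynomially many entailment tests of polynomial size.

For every element $E$ of $J_\gamma$ and every concept $X$,
$$E\in X^{J_\gamma}\quad\text{iff}\quad E\sqsubseteq_R X.\tag{2}$$
This follows from Lemma 20 by induction on $X$. Indeed, a successor that witnesses an existential restriction can be replaced by a minimal successor below it, which is reached by a tight edge. By (2), $J_\gamma$ satisfies the GCIs of $R$. Role inclusions are preserved under restriction, so $J_\gamma\models R$.

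**Safety.** In case (a), $R$ entails no $\gamma\in N$, and $J_\gamma$ falsifies $\gamma$ at $E_\gamma$. In case (b), $R$ is consistent and contains $S$, so it cannot entail all of $G$. Hence $\mathfrak J\neq\emptyset$. In both cases $\mathsf{Th}(\mathfrak J)$ is safe.

**Maximality.** Let $W=P\cap\mathsf{Th}(\mathfrak J)$, and note that $R\subseteq W$. Let $\beta$ be an axiom that fails in some $J_\gamma$, where $\gamma=(C\sqsubseteq D)$. We show that $W\cup\{\beta\}$ is unsafe.

Suppose first that $\beta$ is a role inclusion $r_1\circ\dots\circ r_k\sqsubseteq s$, violated by a path from $E$ to $E'$. Then $\beta$ entails the GCI $\exists r_1.\cdots\exists r_k.E'\sqsubseteq\exists s.E'$, which fails at $E$ by (2). So we may assume that $\beta$ is a GCI $X\sqsubseteq Y$.

There is a path $E_\gamma=E_0,E_1,\dots,E_k$ of tight edges, labelled $r_1,\dots,r_k$, with $E_k\sqsubseteq_R X$ and $E_k\not\sqsubseteq_R Y$. Put
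$$Z_k=E_k\sqcap Y,\qquad Z_{i-1}=E_{i-1}\sqcap\exists r_i.Z_i\quad(1\le i\le k).$$
We claim that for all $i$,
$$R\cup\{\beta\}\models E_i\sqsubseteq Z_i\qquad\text{and}\qquad E_i\not\sqsubseteq_R Z_i.\tag{3}$$
Both statements are clear for $i=k$. The first passes from $i$ to $i-1$ because $E_{i-1}\sqsubseteq_R\exists r_i.E_i$. For the second, suppose $E_{i-1}\sqsubseteq_R Z_{i-1}$. By Lemma 20, $E_{i-1}$ has an $r_i$-successor $E'$ with $E'\sqsubseteq_R Z_i\sqsubseteq_R E_i$. Tightness gives $E_i\sqsubseteq_R E'\sqsubseteq_R Z_i$, a contradiction. This proves (3).

The GCI $Z_0\sqcap C\sqsubseteq D$ holds in every member of $\mathfrak J$. Otherwise, by (2), there would be a violator $E$ of $\gamma$ with $E\sqsubseteq_R Z_0\sqsubseteq_R E_\gamma$. Minimality would give $E_\gamma\sqsubseteq_R E\sqsubseteq_R Z_0$, contradicting (3). Since this GCI lies in $\mathsf{Spec}(G)\subseteq P$, it belongs to $W$.

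By (3), $W\cup\{\beta\}$ now entails $E_\gamma\sqcap C\sqsubseteq D$. This GCI is a candidate, and it is not in $R$ because $E_\gamma$ is a violator. Adding it makes $R$ unsafe, so $W\cup\{\beta\}$ is unsafe. ∎

### Proof of Proposition 17

(1) Use concept names $A,B,B'$, role names $r,s$, and no individual names. Let
$$S=\{A\sqsubseteq\exists r.A\},\qquad O=S\cup\{B\sqsubseteq B'\},\qquad N=\{A\sqcap B\sqsubseteq B'\}.$$
Put $L_n=(\exists r.)^n\top$ and $C_n=\exists s.(B\sqcap L_n)$. Let $\beta_n$ be the GCI $C_n\sqsubseteq\exists s.(B'\sqcap L_n)$, which $O$ entails.

Let $M^*$ be an optimal repair of $(\mathsf{Cn}(O),S,N)$, and consider the part of $I_{M^*}$ reachable from the element $A\sqcap B$. It has no $s$-edge. Otherwise $M^*$, and hence $O$, would entail that every instance of $A\sqcap B$ reaches an $s$-edge, which is false. This part therefore satisfies $M^*$ and every $\beta_n$, and it falsifies the unwanted GCI. By optimality, all $\beta_n$ belong to $M^*$.

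Suppose that $M^*$ is the set of consequences, over this vocabulary, of a finite $\mathcal{EL}$ TBox $T$. We use the following standard property of $\mathcal{EL}$ (Lutz and Wolter 2010). If $T\models\exists s.X\sqsubseteq\exists s.Y$, then either $T\models X\sqsubseteq Y$, or there is a subconcept $H$ of $T$ with $T\models\exists s.X\sqsubseteq\exists s.H$ and $T\models H\sqsubseteq Y$.

For $\beta_n$ the first alternative is impossible, because $B\sqcap L_n\sqsubseteq B'$ together with $S$ entails the unwanted GCI. As $T$ has finitely many subconcepts, the same $H$ serves for two indices $n<m$. Then $T\models C_n\sqsubseteq\exists s.L_m$. But $O$ does not entail this GCI, a contradiction.

(2) We adapt the standard example of an exponentially large repair (compare Baader et al. 2018, Proposition 9). Let $S$ consist of the GCIs $\exists r.(A_i\sqcap B_i)\sqsubseteq B$ for $1\le i\le n$. Put
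$$O=S\cup\{(\exists r.(A_1\sqcap B_1\sqcap\dots\sqcap A_n\sqcap B_n))(a)\},\qquad N=\{B(a)\}.$$
Consider the $2^n$ assertions $(\exists r.(X_1\sqcap\dots\sqcap X_n))(a)$ with $X_i\in\{A_i,B_i\}$.

Every optimal repair $M^*$ contains all of them. To see this, extend $I_{M^*}$ by giving $a$, for each assertion, a new $r$-successor that has exactly the names $X_1,\dots,X_n$ and no successors. The extension still satisfies $S$, which entails every GCI in $\mathsf{Cn}(O)$. It also still satisfies the assertions of $M^*$ and falsifies $B(a)$. So adding the $2^n$ assertions to $M^*$ is safe, and by optimality they belong to it.

Now let $O'$ be an $\mathcal{ALC}$ ontology whose $\mathcal{EL}$ consequences over the original vocabulary are $M^*$. It has a model that falsifies $B(a)$. In this model, keep only those $r$-edges leaving $a$ that are required by role assertions of $O'$, and one witnessing edge for each existential restriction of $O'$ true at $a$ and each universal restriction of $O'$ false at $a$. By induction, the extensions of all subconcepts of $O'$ are unchanged. We obtain a model of $O'$ that falsifies $B(a)$ and in which the number of $r$-successors of $a$ is at most the size of $O'$.

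This model satisfies $S$, so no $r$-successor of $a$ satisfies both $A_i$ and $B_i$ for any $i$. Each successor thus witnesses at most one of the $2^n$ assertions, and $O'$ has size at least $2^n$. ∎
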